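\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bU}{\mathbf{U}}

\title{Sub-uniformity of harmonic mean p-values\\ from two elementary observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Wang, Wang and Zhu showed that certain weighted generalized means of
p-values are strictly sub-uniform under negative upper orthant dependence,
extremal mixture copulas, and Clayton copulas with parameter at least $1$. We
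give a short, self-contained proof of this result at full strength. It rests on
two observations: one sufficiently small p-value makes the harmonic mean small,
and $1+z<\prod_i(1+w_iz)<e^z$ for $z>0$ and positive weights summing to $1$.
Under a Clayton copula, the probability of not rejecting is exactly an average
of reciprocals of such products, so sub-uniformity and the accompanying Gamma
bound on the type-I error are the two sides of one inequality. The same
observations prove the theorem on discrete p-values in a few lines, with a
smaller error term.
\end{abstract}

\section{Preamble: One product in three settings}\label{sec:0}

This paper concerns the type-I error of tests that average dependent p-values.
Our argument is organized around the product
\begin{equation}\label{eq:pi}
\pi_{\bw}(z)=\prod_{i=1}^n\frac{1}{1+w_iz},\qquad z>0,
\end{equation}
where $\bw=(w_1,\dots,w_n)$ is a vector of weights. Since the reciprocal of a
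uniform p-value is a Pareto random variable, much of the relevant work is
phrased in terms of sums of losses. Three lines of research are closest to what
follows.

\begin{enumerate}
\item[(a)] The first is the aggregation of negatively dependent losses.
\citet{CEW} showed that an average of infinite-mean Pareto losses
stochastically dominates a single one. \citet{CS} found a very short proof,
valid under negative lower orthant dependence, by comparing the sum with its
largest term. For Pareto losses with tail index $1$, their bound is
\eqref{eq:pi}.

\item[(b)] The second is common shock models. A Clayton copula is generated by
independent exponential variables divided by one Gamma variable \citep{MO}. For
this model, \citet{CWWZ} used concavity of the Gamma distribution function and
Jensen's inequality. \citet{CHWZ} compared different weight vectors in the same
model. \citet{MCL} characterized, again through concavity, the common shocks
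for which such comparisons always hold.

\item[(c)] The third is outage probabilities in wireless networks. The chance
that an exponential variable exceeds a weighted sum of other independent
exponential variables has the form \eqref{eq:pi}. \citet{KB} used this formula
together with the classical bounds \eqref{eq:product} below. In a different
language, this is the case $t=1$ of our proof of Theorem~\ref{th:clayton}.
\end{enumerate}

We show that the computation in (c) also settles the Clayton model in (b) for
every parameter $t\ge1$. Negative and positive dependence are then handled by
the same inequality.

\section{Introduction}\label{sec:1}

The harmonic mean of p-values was studied by \citet{W19}, and generalized means
of p-values by \citet{VW20}. Fix $n\ge2$ and write $[n]=\{1,\dots,n\}$. Let
$\Delta_n$ be the set of $\bw\in[0,1]^n$ with $w_1+\dots+w_n=1$, and let
$\Delta_n^+$ consist of those with no zero entry. For $r\neq0$ and
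$\bu\in(0,1]^n$, put
\[
M_r^{\bw}(\bu)=\left(w_1u_1^r+\dots+w_nu_n^r\right)^{1/r},
\]
and drop the superscript when the weights are equal. The p-values are the
components of $\bU=(U_1,\dots,U_n)$, each uniform on $(0,1)$. We call a merged
p-value $P$ \emph{strictly sub-uniform} if
\[
\p(P\le p)>p\quad\text{for every }p\in(0,1),
\]
so that the test based on $P$ exceeds its nominal level, whatever that level
is.

The main result of \citet{CWWZ}, henceforth CWWZ, is strict sub-uniformity
under three assumptions: negative upper orthant dependence (their
Proposition~4), extremal mixture copulas (their Theorem~1), and Clayton copulas
(their Theorem~2, which also contains an upper bound). Their Theorem~3 is a
version for discrete p-values. We prove all four statements, keeping the
theorem numbers. The simplifications are as follows.

For extremal mixtures, CWWZ pass through negative dependence, and hence through
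the theorem of \citet{CS}. We only add the lengths of two intervals.

For Clayton copulas, CWWZ establish concavity of the Gamma distribution
function by differentiation and then apply Jensen's inequality twice. We
replace these steps by one identity, \eqref{eq:identity}, from which both bounds
can be read off. The identity uses the fact that a Gamma variable with shape at
most $1$ is a scale mixture of exponential variables \citep{G89}. The original
proof is not long, and the gain here is that the Clayton case needs no
inequality of its own.

For discrete p-values, CWWZ invoke a theorem that lifts negatively dependent
discrete variables to continuous ones, and then control the rounding by
truncation and linearization. We need none of these steps, and the resulting
bound is stronger.

For negative upper orthant dependence itself we claim nothing new. We use the
argument of \citet{CS}, which takes one line in this setting.

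Section~\ref{sec:2} contains the two observations. They are applied to the
three dependence assumptions in Section~\ref{sec:3} and to discrete p-values in
Section~\ref{sec:4}. Section~\ref{sec:5} concludes.

\section{Two observations}\label{sec:2}

We use the power mean inequality: $M_r^{\bw}\le M_s^{\bw}$ whenever $r\le s$
\citep[Theorem~16]{HLP}. Because of it, each result below needs to be proved for
only one exponent.

The first observation is classical. For $\bw\in\Delta_n^+$ and $z>0$,
\begin{equation}\label{eq:product}
e^{-z}<\pi_{\bw}(z)<\frac1{1+z}.
\end{equation}
The left inequality follows from $1+w_iz<e^{w_iz}$. The right one holds because
expanding $\prod_i(1+w_iz)$ gives $1+z$ plus positive terms.

The second observation is the comparison of a sum with one of its terms, as in
\citet{CS}. For $w,p\in(0,1)$, let
\[
q(w,p)=\frac{wp}{1-p+wp}\in(wp,1).
\]
For $\bw\in\Delta_n^+$ and $\bu\in(0,1]^n$,
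\begin{equation}\label{eq:one}
u_i\le q(w_i,p)\text{ for some }i\in[n]
\quad\Longrightarrow\quad M_{-1}^{\bw}(\bu)\le p,
\end{equation}
since then $\sum_jw_j/u_j\ge w_i/u_i+1-w_i\ge1/p$.

Taking $z=p/(1-p)$ in \eqref{eq:product} shows that these thresholds satisfy
\begin{equation}\label{eq:q}
\prod_{i=1}^n\bigl(1-q(w_i,p)\bigr)=\pi_{\bw}\!\left(\frac p{1-p}\right)<1-p.
\end{equation}

\section{Sub-uniformity under three dependence assumptions}\label{sec:3}

\subsection{Negative upper orthant dependence}

Random variables $X_1,\dots,X_n$ are \emph{negatively upper orthant dependent}
(NUOD) when $\p(X_i>x_i\text{ for all }i)\le\prod_i\p(X_i>x_i)$ for every
$(x_1,\dots,x_n)\in\R^n$. This includes independence.

\begin{proposition}\label{prop:nuod}
Suppose that $\bU$ is NUOD. For every $r\le-1$ and $\bw\in\Delta_n^+$, the mean
$M_r^{\bw}(\bU)$ is strictly sub-uniform.
\end{proposition}

\begin{proof}
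We may take $r=-1$. For $p\in(0,1)$, \eqref{eq:one} and \eqref{eq:q} give
\[
\p\bigl(M_{-1}^{\bw}(\bU)>p\bigr)
\le\p\bigl(U_i>q(w_i,p)\text{ for all }i\bigr)
\le\prod_{i=1}^n\bigl(1-q(w_i,p)\bigr)<1-p.\qedhere
\]
\end{proof}

\subsection{Extremal mixture copulas}

Let $V$ be uniform on $(0,1)$, and let $J$ be an independent random subset of
$[n]$ containing $1$. Set $U_i=V$ for $i\in J$ and $U_i=1-V$ for $i\notin J$.
The laws of $\bU$ obtained in this way are the \emph{extremal mixture copulas}
of \citet{MNS}. The weight of the comonotonic component is $a_1=\p(J=[n])$.

\begin{theorem}\label{th:extremal}
Suppose that $\bU$ has an extremal mixture copula with $a_1<1$. For every
$r\le-1$ and $\bw\in\Delta_n^+$, the mean $M_r^{\bw}(\bU)$ is strictly
sub-uniform.
\end{theorem}

\begin{proof}
Take $r=-1$ and $p\in(0,1)$, and condition on $J$. If $J=[n]$, the mean equals
$V$, so it is at most $p$ with probability $p$. Otherwise, it is the harmonic
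mean of $V$ and $1-V$ with positive weights $\alpha=\sum_{i\in J}w_i$ and
$1-\alpha$. By \eqref{eq:one}, it is at most $p$ when $V\le q(\alpha,p)$ or
$V\ge1-q(1-\alpha,p)$. This has probability
\[
\min\{1,\;q(\alpha,p)+q(1-\alpha,p)\}>\alpha p+(1-\alpha)p=p.
\]
The second case occurs with probability $1-a_1>0$.
\end{proof}

\subsection{Clayton copulas}

For $t>0$, the copula $\mathrm{Clayton}(t)$ is
\[
C(\bu)=\Bigl(1+\sum_{i=1}^n(u_i^{-t}-1)\Bigr)^{-1/t},\qquad\bu\in(0,1]^n.
\]
Write $G_a$ for the Gamma distribution function with shape $a$ and scale $1$.
This distribution has Laplace transform $x\mapsto(1+x)^{-a}$.

Let $t\ge1$ and $a=1/t$. Take independent standard exponential variables
$X_0,X_1,\dots,X_n$ and an independent $B\sim\mathrm{Beta}(a,1-a)$, with $B=1$
if $t=1$. By the standard relation between Beta and Gamma variables, $Y=BX_0$
has distribution $G_a$.\footnote{For $a<1$, the substitution
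$(y,y')=(bx,(1-b)x)$ has Jacobian $x$. It turns
$b^{a-1}(1-b)^{-a}e^{-x}\,\mathrm db\,\mathrm dx$ into the product measure
$y^{a-1}e^{-y}\,\mathrm dy\cdot(y')^{-a}e^{-y'}\,\mathrm dy'$.}
Following \citet{MO}, put
\begin{equation}\label{eq:rep}
U_i=\left(1+X_i/Y\right)^{-1/t},\qquad i\in[n].
\end{equation}
Then $\bU\sim\mathrm{Clayton}(t)$, because
$\p(U_i\le u_i\text{ for all }i)=\E[\exp(-Y\sum_i(u_i^{-t}-1))]=C(\bu)$.

CWWZ also start from \eqref{eq:rep}. The difference is that we integrate out
$X_0$ rather than $Y$, which makes the probability factorize.

\begin{theorem}\label{th:clayton}
Suppose that $\bU\sim\mathrm{Clayton}(t)$ with $t\ge1$, and let
$\bw\in\Delta_n^+$. For every $r\ge t$, the mean $M_{-r}^{\bw}(\bU)$ is
strictly sub-uniform. For every $s\in[1,t]$ and $p\in(0,1)$,
\[
\p\bigl(M_{-s}^{\bw}(\bU)\le p\bigr)
<G_{1/t}\!\left(\frac1{p^{-t}-1}\right)
\le\sup_{b\ge1}G_{1/b}\!\left(\frac1{p^{-b}-1}\right).
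\]
\end{theorem}

\begin{proof}
We may take $r=s=t$. Fix $p\in(0,1)$, and let $z=1/(p^{-t}-1)$ and $Z=z/B$. By
\eqref{eq:rep}, for every $\bw\in\Delta_n$,
\begin{equation}\label{eq:identity}
\p\bigl(M_{-t}^{\bw}(\bU)>p\bigr)
=\p\Bigl(X_0>Z\sum_{i=1}^nw_iX_i\Bigr)
=\E\Bigl[\prod_{i=1}^ne^{-w_iZX_i}\Bigr]
=\E[\pi_{\bw}(Z)].
\end{equation}
For $\bw\in\Delta_n^+$, inequality \eqref{eq:product} now gives
\[
\E[e^{-Z}]<\p\bigl(M_{-t}^{\bw}(\bU)>p\bigr)<\E\!\left[\frac1{1+Z}\right].
\]
The left side is $\p(X_0>Z)=\p(Y>z)=1-G_{1/t}(z)$. The right side is
$\p(U_1>p)=1-p$, by \eqref{eq:identity} with weights $(1,0,\dots,0)$.
\end{proof}

\begin{remark}[Sharpness]
The product $\pi_{\bw}(z)$ tends to $1/(1+z)$ as $\bw\to(1,0,\dots,0)$. For
equal weights, it tends to $e^{-z}$ as $n\to\infty$. By \eqref{eq:identity} and
bounded convergence, $p$ and $G_{1/t}(1/(p^{-t}-1))$ are therefore the infimum
and supremum of $\p(M_{-t}^{\bw}(\bU)\le p)$ over all $n$ and
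$\bw\in\Delta_n^+$.
\end{remark}

\begin{remark}[Negative versus positive dependence]
For $t=1$, the variable $Z$ is the constant $p/(1-p)$, and \eqref{eq:identity}
equals the product in \eqref{eq:q}. Thus the bound used for NUOD p-values is
the exact probability under $\mathrm{Clayton}(1)$. With the same weights and
level, the harmonic mean test rejects at least as often under any NUOD copula
as under $\mathrm{Clayton}(1)$.
\end{remark}

\section{Discrete uniform random variables}\label{sec:4}

Let $m\ge2$, and let each component of $\bU^m=(U_1^m,\dots,U_n^m)$ be uniform
on $\{1/m,\dots,m/m\}$. The proof of Proposition~\ref{prop:nuod} evaluates each
marginal distribution function at just one point, where discretization costs at
most $1/m$. This loss can be absorbed by lowering the level in \eqref{eq:q}.

\begin{theorem}\label{th:discrete}
Suppose that $\bU^m$ is NUOD. For every $r\le-1$ and $p\in(0,1)$,
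\[
\p\bigl(M_r(\bU^m)\le p\bigr)\ge p-\frac dm,\qquad\text{where }d=n-(n-1)p.
\]
\end{theorem}

\begin{proof}
We may take $r=-1$ and assume that $p'=p-d/m$ is positive. Let
$q_0=q(1/n,p)=p/d$. For each $i$,
\[
\p(U_i^m\le q_0)\ge q_0-\frac1m=\frac{p'}d\ge\frac{p'}{n-(n-1)p'}=q(1/n,p').
\]
Hence, by \eqref{eq:one}, the NUOD property, and \eqref{eq:q} at level $p'$,
\[
\p\bigl(M_{-1}(\bU^m)>p\bigr)\le\prod_{i=1}^n\p(U_i^m>q_0)
\le\bigl(1-q(1/n,p')\bigr)^n<1-p'.\qedhere
\]
\end{proof}

\begin{remark}[Comparison with the original bound]
The lower bound $p_m$ in Theorem~3 of CWWZ is $0$ if $m\le n^{-1/r}/p$.
Otherwise, it is
\[
p_m=p-\frac{(y/p)^{r-1}}m,\qquad y=A^{1/r}-\frac1m,\qquad
A=np^r-(n-1)\Bigl(1+\frac1m\Bigr)^r.
\]
In the latter case, $1<np^r-(n-1)<A<np^r$. It follows that
$A^{1/r}>n^{1/r}p>1/m$, so $0<y<A^{1/r}$ and
\[
(y/p)^r>Ap^{-r}>n-(n-1)p^{-r}\ge d>1.
\]
Thus $y<p$ and $(y/p)^{r-1}>d$, that is, $p_m<p-d/m$. Both bounds tend to $p$
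as $m\to\infty$, since $y$ has a positive limit. Theorem~\ref{th:discrete}
therefore implies the original statement. For the harmonic mean,
$m(p-p_m)\to d^2$, so the constant improves from $d^2$ to $d$.
\end{remark}

\section{Conclusion}\label{sec:5}

The sub-uniformity results of CWWZ under their three dependence assumptions,
their Gamma upper bound, and their discrete theorem all follow from
\eqref{eq:product} and \eqref{eq:one}. Beyond elementary probability, we used
only the power mean inequality and the relation between Beta and Gamma
variables.

The condition $t\ge1$ enters once: it allows the Gamma shock to be written as
an independent random fraction of an exponential variable. Our argument says
nothing about Clayton copulas with $0<t<1$, or about the conjecture of CWWZ on
positively correlated Gaussian copulas.

\begin{thebibliography}{99}

\bibitem[Chen et~al.(2022)]{CEW}
Chen, Y., Embrechts, P. and Wang, R. (2022). An unexpected stochastic
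dominance: Pareto distributions, dependence, and diversification.
arXiv:2208.08471.

\bibitem[Chen et~al.(2024a)]{CHWZ}
Chen, Y., Hu, T., Wang, R. and Zou, Z. (2024a). Diversification for
infinite-mean Pareto models without risk aversion. arXiv:2404.18467.

\bibitem[Chen and Shneer(2024)]{CS}
Chen, Y. and Shneer, S. (2024). Risk aggregation and stochastic dominance for a
class of heavy-tailed distributions. arXiv:2408.15033.

\bibitem[Chen et~al.(2024b)]{CWWZ}
Chen, Y., Wang, R., Wang, Y. and Zhu, W. (2024b). Sub-uniformity of harmonic
mean p-values. arXiv:2405.01368.

\bibitem[Gleser(1989)]{G89}
Gleser, L.~J. (1989). The gamma distribution as a mixture of exponential
distributions. \emph{The American Statistician}, 43, 115--117.

\bibitem[Hardy et~al.(1934)]{HLP}
Hardy, G.~H., Littlewood, J.~E. and P\'olya, G. (1934). \emph{Inequalities}.
Cambridge University Press.

\bibitem[Kandukuri and Boyd(2002)]{KB}
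Kandukuri, S. and Boyd, S. (2002). Optimal power control in
interference-limited fading wireless channels with outage-probability
specifications. \emph{IEEE Transactions on Wireless Communications}, 1, 46--55.

\bibitem[Marshall and Olkin(1988)]{MO}
Marshall, A.~W. and Olkin, I. (1988). Families of multivariate distributions.
\emph{Journal of the American Statistical Association}, 83, 834--841.

\bibitem[McNeil et~al.(2022)]{MNS}
McNeil, A.~J., Ne\v{s}lehov\'a, J.~G. and Smith, A.~D. (2022). On attainability
of Kendall's tau matrices and concordance signatures. \emph{Journal of
Multivariate Analysis}, 191, 105033.

\bibitem[Miao et~al.(2026)]{MCL}
Miao, Z., Chen, Y. and Li, H. (2026). Risk sharing for background risk models
with infinite mean. arXiv:2611.27485.

\bibitem[Vovk and Wang(2020)]{VW20}
Vovk, V. and Wang, R. (2020). Combining p-values via averaging.
\emph{Biometrika}, 107, 791--808.

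\bibitem[Wilson(2019)]{W19}
Wilson, D.~J. (2019). The harmonic mean p-value for combining dependent tests.
\emph{Proceedings of the National Academy of Sciences}, 116, 1195--1200.

\end{thebibliography}
\end{document}
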